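\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CalDist}{\operatorname{CalDist}}
\newcommand{\LowerCalDist}{\operatorname{LowerCalDist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Sharp Integrality Gap\\ in Calibration Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta_T$ be the worst-case difference between calibration distance
and its fractional relaxation on binary sequences of length $T$.
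\citet{wang-yang-2026} proved that
$T^{1/3}/1000\leq\Delta_T\leq41T^{1/3}$ for $T\geq216$.  We give a short,
self-contained proof of their theorem, with the better constants
\[
 \frac{T^{1/3}}{50}\leq\Delta_T\leq12T^{1/3}\qquad(T\geq216).
\]
As in the original, the upper bound is valid for all $T\geq1$ and the
lower bound has a rational witness at each length $T\geq216$.  For the
lower bound, the forecasts are equally spaced.  For the upper bound, we
round up the cumulative label mass of a fractional solution and take a
convex hull.
\end{abstract}

\section{Introduction}

Why should the price of keeping samples whole grow like the cube root of
their number?  Suppose that $T$ binary outcomes and their forecasts are
given, and that we must move the forecasts until each value in use equals
the frequency of ones among the samples placed there.  The least total
movement is the calibration distance $C$.  If a sample may be divided
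among several values, the least movement is the lower calibration
distance $L\leq C$.  Let $\Delta_T$ be the worst case of $C-L$ at
length $T$.

\citet[Theorem~2]{qiao-zheng-2024} showed that $\Delta_T=O(\sqrt T)$, and
\citet{wang-yang-2026} found the true order, $\Theta(T^{1/3})$.  The lower
bound of Wang and Yang (their Section~3) puts clusters of samples around
Farey fractions.  It needs a count of coprime pairs, a case analysis of
groups that mix clusters, and a second case analysis after padding to
length $T$.  Their upper bound (their Section~7) builds a grid by
inserting mediants and estimates the sum of its reciprocal denominators.
The fractional solution is then quantized to the grid, rounded into
packets, and corrected to have the right number of ones.  A further lemma
turns these moves into transports that preserve labels.

We prove the same theorem without these steps.  Every input satisfies
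$C-L\leq10T^{1/3}+2$, and for each $T\geq216$ an explicit rational input
satisfies $C-L\geq T^{1/3}/50$.

The lower proof spaces the forecasts $1/T$ apart.  A calibrated group of
size $n$ has only $n+1$ possible values, so few groups are small, and a
typical sample lies in a group of size $\Omega(T^{1/3})$.  Collecting such
groups costs $\Omega(T^{1/3})$ in total, whatever the labels are.  Labels
that track the running sum of the forecasts give $L\leq1$.

The upper proof draws a fractional solution as a convex graph whose slopes
are its destinations.  We round the graph up to integer points and take
their lower convex hull.  The slopes of the hull are exactly calibrated,
so nothing has to be corrected afterwards.  To bound the cost, we compare
the masses that the two solutions place below a threshold.  Translating a
hull vertex by an integer vector $(b,a)$ shows that they agree up to an
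error $b$, at the price of moving the threshold to $a/b$.  An interval of
length $\delta$ typically contains a fraction with $b=O(\delta^{-1/2})$.
The extra cost is therefore $O(\delta T+\delta^{-1/2})$, which is
$O(T^{1/3})$ at the best $\delta$.

\subsection{Related Work}
The two distances originate with \citet{blasiok-et-al-2023}, and we use
the versions for sequences due to \citet{qiao-zheng-2024}.  The latter
paper treats them as transport problems and exploits the optimality of
order-preserving transport within a label, as do \citet{qiao-2026} and
\citet{wang-yang-2026}.  Lemma~\ref{lem:threshold} is the classical formula
for transport on a line \citep{vallender-1974}.

The count of small groups in our lower bound goes back to the argument of
\citet{jarnik-1926} for lattice points on convex curves.
\citet{rossellini-et-al-2026} use a count of this kind to bound the number
of distinct values of a binary isotonic regression.  Our fractional
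witness keeps the forecast histogram and makes the labels match it, a
comparison also used by \citet{gopalan-et-al-2026}.

Taking the slopes of a lower convex hull is isotonic regression
\citep{barlow-et-al-1972}, a standard calibration method
\citep[see][]{fawcett-niculescu-mizil-2007}.  Property
\eqref{eq:minimizer} below is a form of the switch relation
\citep{groeneboom-jongbloed-2014}.  The translation in
Lemma~\ref{lem:exchange} is in the spirit of proximity arguments for
integer programs \citep{cook-et-al-1986}.  It rests on the same arithmetic
fact as the packets of \citet{wang-yang-2026}: a mass $b$ calibrated at
$a/b$ contains a whole number of ones.  Least denominators in short
intervals were studied by \citet{kruyswijk-meijer-1977}, and
Lemma~\ref{lem:denominator} is a crude explicit version of an asymptotic
formula of \citet{chen-haynes-2023}.  These citations are for credit only,
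since we prove each fact in the form we need.

\section{Model and Main Results}\label{sec:model}

An input is a pair $(x,p)\in\{0,1\}^T\times[0,1]^T$.  Sample $t$ has label
$x_t$ and forecast $p_t$.

\begin{definition}[Deterministic calibration]
The \emph{groups} of $q\in[0,1]^T$ are its nonempty level sets
$\{t:q_t=\alpha\}$.  The vector $q$ is \emph{calibrated} if its value on
each group is the mean label of that group.  The least value of
$\sum_t|p_t-q_t|$ over the finitely many calibrated vectors is
$\CalDist(x,p)$.
\end{definition}

\begin{definition}[Fractional calibration]
A \emph{plan} $D$ gives each sample $t$ a finitely supported probability
distribution $D_t$ on $[0,1]$, whose support points are the
\emph{destinations} of $t$.  The plan is \emph{calibrated} if
$\sum_t(x_t-\alpha)D_t(\alpha)=0$ for all $\alpha$.  The infimum of
\[
 \cost(D)=\sum_t\sum_\alpha D_t(\alpha)\,|p_t-\alpha|
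\]
over calibrated plans is $\LowerCalDist(x,p)$.
\end{definition}

We regard a vector $q$ as a plan made of point masses, and we put
$\Delta_T=\sup_{x,p}(\CalDist(x,p)-\LowerCalDist(x,p))$.

\begin{theorem}[Lower bound at every length]\label{thm:lower}
Each integer $T\geq216$ admits an input of length $T$ with rational
forecasts and
\[
 \CalDist(x,p)-\LowerCalDist(x,p)\geq0.27\,T^{1/3}-\frac32
 \geq\frac{T^{1/3}}{50}.
\]
\end{theorem}

\begin{theorem}[Upper bound for every input]\label{thm:upper}
All inputs of length $T\geq1$ satisfy
\[
 \CalDist(x,p)-\LowerCalDist(x,p)\leq10T^{1/3}+2\leq12T^{1/3}.
\]
\end{theorem}

Sections~\ref{sec:lower} and~\ref{sec:upper} prove these in turn.  Both
measure cost by the mass that crosses a threshold.  For a plan $D$, a
label $y\in\{0,1\}$ and $\theta\in\R$, let
\[
 A_y(\theta)=|\{t:x_t=y,\ p_t\leq\theta\}|,\qquad
 F_y(\theta)=\sum_{t:x_t=y}\ \sum_{\alpha\leq\theta}D_t(\alpha)
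\]
be the cumulative masses of label $y$ before and after the move.  Call $D$
\emph{order-preserving} if, whenever $x_s=x_t$ and $p_s<p_t$, no
destination of $s$ exceeds a destination of $t$.

\begin{lemma}[Transport on a line]\label{lem:threshold}
Every plan satisfies
\[
 \cost(D)\geq\int_0^1\bigl(|A_0-F_0|+|A_1-F_1|\bigr)\,d\theta,
\]
with equality if it is order-preserving.
\end{lemma}
\begin{proof}
Let $e_t(\theta)=\mathbf1[p_t\leq\theta]-\sum_{\alpha\leq\theta}D_t(\alpha)$.
Then $|e_t(\theta)|$ is the mass of sample $t$ that crosses $\theta$, so
$\cost(D)=\int_0^1\sum_t|e_t|\,d\theta$.  Since
$A_y-F_y=\sum_{t:x_t=y}e_t$, the bound is the triangle inequality.  If
$e_s(\theta)>0>e_t(\theta)$, then $p_s\leq\theta<p_t$, while $s$ has a
destination above $\theta$ and $t$ has one at most $\theta$.  In an
order-preserving plan this cannot happen within a label, so equality
holds.
\end{proof}

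\section{An Equally Spaced Lower Bound}\label{sec:lower}

Let $c=1/2$ for even $T$ and $c=0$ for odd $T$.  For $1\leq t\leq T$ and
$0\leq k\leq T$, set
\[
 p_t=\frac{t-c}{T},\qquad P_k=\sum_{t\leq k}p_t,\qquad
 X_k=\lfloor P_k+1/2\rfloor,\qquad x_t=X_t-X_{t-1}.
\]
The forecasts are rationals in $[0,1]$, and hence $x_t\in\{0,1\}$.  The
first $k$ samples contain $X_k$ ones.  The choice of $c$ makes
$P_T=(T+1)/2-c$ an integer, so $X_T=P_T$.

\begin{lemma}[A fractional plan of bounded cost]\label{lem:witness}
This input has $\LowerCalDist(x,p)\leq1$.
\end{lemma}
\begin{proof}
At each point $p_t$, demand mass $p_t$ of ones and mass $1-p_t$ of zeros.
Because $X_T=P_T$, supply equals demand for each label.  Meet the demands
for each label from left to right, using up its samples from left to
right.  The resulting plan is calibrated and order-preserving.  If exactly
$k$ forecasts are at most $\theta$, then
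$|A_y(\theta)-F_y(\theta)|=|X_k-P_k|\leq1/2$ for both labels.  Now apply
Lemma~\ref{lem:threshold}.
\end{proof}

\begin{lemma}[The cost of whole groups]\label{lem:groups}
With these forecasts and any labels,
$\CalDist(x,p)\geq\frac3{16}(3T)^{1/3}-\frac12$.
\end{lemma}
\begin{proof}
Fix a calibrated vector.  In a group of size $N$, pair the smallest
forecast with the largest, the second smallest with the second largest,
and so on.  Each pair pays at least the distance between its forecasts, so
the group pays at least
\[
 \frac{(N-1)+(N-3)+\cdots}{T}=\frac{\lfloor N^2/4\rfloor}{T}
 \geq N\cdot\frac{N-1}{4T}.
\]
We may therefore charge $(N-1)/(4T)$ to each of its members.

The groups of size $n$ have distinct values in $\{0,1/n,\ldots,1\}$, so
there are at most $n+1$ of them.  The number of samples in groups of size
at most $N$ is thus at most
\[
 \sum_{n=1}^Nn(n+1)=\frac{N(N+1)(N+2)}3\leq\frac{(N+1)^3}3.
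\]
List the samples so that the sizes $N_1,\ldots,N_T$ of their groups are
nondecreasing.  Then $i\leq(N_i+1)^3/3$, and the total charge is
\[
 \sum_{i=1}^T\frac{N_i-1}{4T}
 \geq\sum_{i=1}^T\frac{(3i)^{1/3}-2}{4T}
 \geq\frac1{4T}\int_0^T(3u)^{1/3}\,du-\frac12
 =\frac3{16}(3T)^{1/3}-\frac12.\qedhere
\]
\end{proof}

Since $3^{1/3}>1.44$, the two lemmas give a gap of at least
$0.27\,T^{1/3}-3/2$.  For $T\geq216$ we have $3/2\leq T^{1/3}/4$, and
Theorem~\ref{thm:lower} follows.

\section{A Matching Upper Bound from a Convex Hull}\label{sec:upper}

We need one arithmetic estimate.  Write $\|z\|$ for the distance from $z$
to the nearest integer.

\begin{lemma}[Small denominators on average]\label{lem:denominator}
Fix $0<\delta\leq1$, and let $\beta(\theta)$ be the least positive
denominator of a fraction in $(\theta-\delta,\theta+\delta)$.  Then
$\beta$ has period one and
$\int_0^1\beta(\theta)\,d\theta\leq\sqrt{8/\delta}$.
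\end{lemma}
\begin{proof}
Equivalently, $\beta(\theta)$ is the least integer $b\geq1$ with
$\|b\theta\|<b\delta$, so $\beta$ is periodic and measurable.  Let
$N\geq1$ be real.  Two of the points
$0,\theta,\ldots,\lfloor N\rfloor\theta$ on the circle $\R/\Z$ are less
than $1/N$ apart, so some $1\leq b\leq N$ has $\|b\theta\|<1/N$ (this is
Dirichlet's argument).  If $\beta(\theta)>N$, this $b$ satisfies
$b\delta\leq\|b\theta\|<1/N$, and so $b<1/(\delta N)$.  For each $b$, the
set of $\theta\in[0,1]$ with $\|b\theta\|<1/N$ has measure at most $2/N$.
Hence $\{\theta\in[0,1]:\beta(\theta)>N\}$ has measure at most
$2/(\delta N^2)$.  With $N_0=\sqrt{2/\delta}\geq1$, we get
\[
 \int_0^1\beta(\theta)\,d\theta
 \leq N_0+\int_{N_0}^\infty\frac{2\,dN}{\delta N^2}=2N_0.\qedhere
\]
\end{proof}

\subsection{Rounding}
Fix a calibrated plan $D$ with cumulative masses $F_0,F_1$, and put
$F=F_0+F_1$.  Let its destinations be $\alpha_1<\cdots<\alpha_J$, and let
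$M_j$ be the total mass sent to $\alpha_j$.  Let $f:[0,T]\to\R$ be the
continuous piecewise linear function with $f(0)=0$ whose $j$th piece has
horizontal length $M_j$ and slope $\alpha_j$.  For every real $r$,
\begin{equation}\label{eq:slopes}
 \text{the slopes of $f$ are at most $r$ on $[0,F(r)]$
 and exceed $r$ on $[F(r),T]$.}
\end{equation}
By calibration, $\alpha_j$ receives mass $\alpha_jM_j$ of ones.  Therefore
$F_1(\theta)=f(F(\theta))$ and $f(T)=\sum_tx_t$.

Now round up:
\[
 Y_k=\lceil f(k)\rceil\qquad(k=0,\ldots,T).
\]
The slopes of $f$ lie in $[0,1]$, so the increments $Y_k-Y_{k-1}$ are
zeros and ones, and exactly $Y_T=\sum_tx_t$ of them are ones.  We can thus
renumber the samples so that $x_k=Y_k-Y_{k-1}$ and the samples of each
label appear in nondecreasing order of forecast.

Let $g:[0,T]\to\R$ be the function whose graph is the lower boundary of
the convex hull of the points $(k,Y_k)$, and define
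\[
 q_k=g(k)-g(k-1)\qquad(k=1,\ldots,T).
\]
Each group of $q$ consists of the indices $i<k\leq j$ along one hull edge
from $(i,Y_i)$ to $(j,Y_j)$.  Its value $(Y_j-Y_i)/(j-i)$ is its mean
label, so $q$ is calibrated.  Since $q$ is nondecreasing, it is also
order-preserving.

Let $G_0,G_1$ be the cumulative masses of $q$, and put $G=G_0+G_1$.  The
samples with $q_k\leq\theta$ are the first $G(\theta)$ samples, so
$G_1(\theta)=\lceil f(G(\theta))\rceil$.  For the same reason,
$g(k)-\theta k=\sum_{t\leq k}(q_t-\theta)$ is smallest at $k=G(\theta)$.
This index is a hull vertex, so $g(k)=Y_k$ there, while $g(k)\leq Y_k$ at
all indices.  Consequently
\begin{equation}\label{eq:minimizer}
 k=G(\theta)\quad\text{minimizes}\quad Y_k-\theta k
 \quad\text{over }k\in\{0,\ldots,T\}.
\end{equation}

\subsection{Cost of the Rounding}

\begin{lemma}[Comparison at a rational threshold]\label{lem:exchange}
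Let $\theta\in\R$, and let $a$ and $b\geq1$ be integers.  If $a/b<\theta$,
then $G(\theta)>F(a/b)-b$.  If $a/b>\theta$, then $G(\theta)<F(a/b)+b$.
\end{lemma}
\begin{proof}
Put $k=G(\theta)$.  Suppose that $a/b<\theta$ and $k+b\leq F(a/b)$.  Then
$k+b\leq T$, and \eqref{eq:slopes} gives $f(k+b)\leq f(k)+a$.  As $a$ is an
integer, rounding up gives $Y_{k+b}\leq Y_k+a<Y_k+\theta b$, contrary to
\eqref{eq:minimizer}.

Suppose instead that $a/b>\theta$ and $k-b\geq F(a/b)$.  Then $k-b\geq0$,
and \eqref{eq:slopes} gives $f(k-b)\leq f(k)-a$.  Hence
$Y_{k-b}\leq Y_k-a<Y_k-\theta b$, again contrary to \eqref{eq:minimizer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At every threshold we have
\[
 (F_0,F_1)=\bigl(F-f(F),\,f(F)\bigr),\qquad
 (G_0,G_1)=\bigl(G-\lceil f(G)\rceil,\,\lceil f(G)\rceil\bigr).
\]
Both $u-f(u)$ and $f(u)$ are nondecreasing in $u$, so their absolute
changes between $u=F$ and $u=G$ add up to $|F-G|$.  The ceiling alters each
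coordinate by less than one.  Thus $|F_0-G_0|+|F_1-G_1|\leq|F-G|+2$.
Apply Lemma~\ref{lem:threshold} to $D$, and with equality to $q$.  The
triangle inequality gives
\begin{equation}\label{eq:cost}
 \CalDist(x,p)\leq\cost(q)\leq\cost(D)+2+\int_0^1|F-G|\,d\theta.
\end{equation}

Take $\delta=\frac12T^{-2/3}$ in Lemma~\ref{lem:denominator}.  The interval
$(\theta-2\delta,\theta)$ contains a fraction with denominator
$\beta(\theta-\delta)$, and $(\theta,\theta+2\delta)$ contains one with
denominator $\beta(\theta+\delta)$.  Since $F$ is nondecreasing,
Lemma~\ref{lem:exchange} yields
\[
 F(\theta-2\delta)-\beta(\theta-\delta)<G(\theta)
 <F(\theta+2\delta)+\beta(\theta+\delta).
\]
The number $F(\theta)$ lies between the same bounds, so
\[
 |F(\theta)-G(\theta)|\leq
 \bigl[F(\theta+2\delta)-F(\theta-2\delta)\bigr]
 +\beta(\theta-\delta)+\beta(\theta+\delta).
\]
Each mass $M_j$ contributes to the bracket on an interval of thresholds of
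length $4\delta$, and $\sum_jM_j=T$.  Integrating and using
Lemma~\ref{lem:denominator}, we obtain
\[
 \int_0^1|F-G|\,d\theta\leq4\delta T+2\sqrt{8/\delta}
 =2T^{1/3}+8T^{1/3}.
\]
Substitute this in \eqref{eq:cost} and take the infimum over calibrated
plans $D$.
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

The two proofs meet at one scale.  Fractions with denominator about
$T^{1/3}$ are typically about $T^{-2/3}$ apart, and moving $T$ samples that
far costs $T^{1/3}$.  In the upper bound this scale appears only in the
analysis, since the rounding itself has no parameter.  Our estimates place
all limit points of $\Delta_T/T^{1/3}$ in $[0.27,10]$.  We have not
optimized these constants, and we do not know whether the limit exists.

\citet{wang-yang-2026} also prove separate results for inputs with $m$
distinct forecasts.  Appendix~\ref{app:sparse} shows that
Lemma~\ref{lem:threshold} shortens the proof of one of them,
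$C\leq L+m$.  We do not revisit their sparse lower bound, their joint
bounds in $(T,m)$, or their algorithm.  In particular, our lower-bound
input has $T$ distinct forecasts, whereas theirs has $O(T^{2/3})$, so ours
does not replace theirs in the joint problem.

\appendix
\section{The Sparse Comparison}\label{app:sparse}

This appendix is not used in Theorems~\ref{thm:lower} and~\ref{thm:upper}.
The argument keeps the outline of \citet[Section~4]{wang-yang-2026}:
compress, round, and recalibrate.  Rounding the cumulative masses with one
random shift, as in systematic sampling \citep{madow-1949}, removes the
need for their pairing and row-rounding lemmas.

\begin{proposition}[Wang and Yang]
If $p$ takes $m$ distinct values, then
$\CalDist(x,p)\leq\LowerCalDist(x,p)+m$.
\end{proposition}
\begin{proof}
Fix a calibrated plan $D$ with destinations $\alpha_1,\ldots,\alpha_J$.
There are at most $2m$ types $(x_t,p_t)$.  Let $v_j$ list the masses that
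the types send to $\alpha_j$.  If $\lambda\geq0$ and
$\sum_j\lambda_jv_j=\sum_jv_j$, we may send $\lambda_jv_j$ to $\alpha_j$
instead, sharing equally within each type.  This plan is calibrated, and
its cost is nonnegative and linear in $\lambda$.  A basic optimal solution
of the resulting linear program has at most $2m$ nonzero coordinates, so
we may assume $J\leq2m$.

Let $U$ be uniform on $[0,1)$ and put $\widetilde F_y=\lfloor F_y+U\rfloor$.
This nondecreasing integer-valued function jumps only at the $\alpha_j$
and has the same total as $A_y$.  So $\widetilde F_0,\widetilde F_1$ are
the cumulative masses of an order-preserving assignment of whole samples
to the $\alpha_j$.  At each threshold, $\widetilde F_y$ is the floor or
ceiling of $F_y$ and has mean $F_y$.  Because $A_y$ is an integer,
$\mathbb E|A_y-\widetilde F_y|=|A_y-F_y|$.  By Lemma~\ref{lem:threshold},
the assignment has expected cost at most $\cost(D)$.

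The jump of $\widetilde F_y$ at $\alpha_j$ is likewise an unbiased floor or
ceiling of the jump of $F_y$.  Its error $\xi_{y,j}$ therefore has
$\mathbb E|\xi_{y,j}|\leq1/2$.  Move the samples at each occupied
$\alpha_j$ to their mean label.  The result is calibrated, even if some
means coincide.  As $D$ is calibrated, the move from $\alpha_j$ costs
$|(1-\alpha_j)\xi_{1,j}-\alpha_j\xi_{0,j}|$, which has mean at most $1/2$.
Hence $\CalDist(x,p)\leq\cost(D)+J/2\leq\cost(D)+m$, and we take the
infimum over $D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barlow et~al.(1972)]{barlow-et-al-1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[B{\l}asiok et~al.(2023)]{blasiok-et-al-2023}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
A unifying theory of distance from calibration.
In \emph{Symposium on Theory of Computing}, 2023. arXiv:2211.16886.

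\bibitem[Chen and Haynes(2023)]{chen-haynes-2023}
H.~Chen and A.~Haynes.
Expected value of the smallest denominator in a random interval of fixed
radius. \emph{International Journal of Number Theory}, 19:1405--1413, 2023.

\bibitem[Cook et~al.(1986)]{cook-et-al-1986}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming}, 34:251--264, 1986.

\bibitem[Fawcett and Niculescu-Mizil(2007)]{fawcett-niculescu-mizil-2007}
T.~Fawcett and A.~Niculescu-Mizil.
PAV and the ROC convex hull. \emph{Machine Learning}, 68:97--106, 2007.

\bibitem[Gopalan et~al.(2026)]{gopalan-et-al-2026}
P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala.
The importance of being smoothly calibrated. arXiv:2603.16015, 2026.

\bibitem[Groeneboom and Jongbloed(2014)]{groeneboom-jongbloed-2014}
P.~Groeneboom and G.~Jongbloed.
\emph{Nonparametric Estimation under Shape Constraints}.
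Cambridge University Press, 2014.

\bibitem[Jarn\'ik(1926)]{jarnik-1926}
V.~Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven.
\emph{Mathematische Zeitschrift}, 24:500--518, 1926.

\bibitem[Kruyswijk and Meijer(1977)]{kruyswijk-meijer-1977}
D.~Kruyswijk and H.~G. Meijer.
On small denominators and Farey sequences.
\emph{Nederl. Akad. Wetensch. Proc. Ser. A}, 80:332--337, 1977.

\bibitem[Madow(1949)]{madow-1949}
W.~G. Madow. On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem[Qiao(2026)]{qiao-2026}
M.~Qiao. Computational and statistical hardness of calibration distance.
arXiv:2603.18391, 2026.

\bibitem[Qiao and Zheng(2024)]{qiao-zheng-2024}
M.~Qiao and L.~Zheng.
On the distance from calibration in sequential prediction.
In \emph{Conference on Learning Theory}, 2024. arXiv:2402.07458.

\bibitem[Rossellini et~al.(2026)]{rossellini-et-al-2026}
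R.~Rossellini, R.~F. Barber, Z.~Ren, and J.~A. Soloff.
An analysis of binary isotonic regression: degrees of freedom and
implications for calibration. arXiv:2607.27301, 2026.

\bibitem[Vallender(1974)]{vallender-1974}
S.~S. Vallender.
Calculation of the Wasserstein distance between probability distributions
on the line. \emph{Theory of Probability and Its Applications},
18:784--786, 1974.

\bibitem[Wang and Yang(2026)]{wang-yang-2026}
Z.~Wang and X.~Yang. Sharp integrality gaps in calibration distance.
arXiv:2610.05679, 2026.

\end{thebibliography}
\end{document}
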